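\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\G}{\mathcal G}
\newcommand{\Sp}{\mathcal S}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\done}{\hfill{\small$\blacksquare$}\medskip}

\begin{document}

\title{The Optimal Nonnegative-Spectrum Pulse and a Converse for All Pulses in Peak-Limited Bandlimited Gaussian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity lower bounds of Shannon, of Shamai, and of Wang, Zhou and Zhang for the peak-limited bandlimited Gaussian channel all use Nyquist-rate pulse amplitude modulation with independent symbols. They differ only in the shaping pulse. We find the best pulse among those with nonnegative spectrum, a class containing every pulse used in these bounds. Its spectrum is $\cos\frac{\pi f}{2W}\big/\big(a+\cos\frac{\pi f}{2W}\big)$ with $a\approx0.3014$, and it gains 0.40 dB over the best earlier pulse. Within this class it remains optimal under any peak-to-average-power-ratio (PAPR) constraint up to 11.08, and tuning $a$ comes within 0.09 dB of the optimum at every PAPR. We then treat arbitrary real pulses. Under the peak constraint, a nonlinear phase gives a strictly positive further gain, but no pulse gains more than 0.77 dB. Under any PAPR constraint, no pulse gains more than 1.12 dB. More generally, every Nyquist-rate filter-bank modulation that meets the peak constraint for all symbol sequences loses at least one bit per sample at high SNR against the discrete-time channel. We also bound the gain available from pulse design in the bandlimited optical intensity channel.
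\end{abstract}

\section{Introduction}
The bandlimited Gaussian channel (BLGC) of Shannon \cite{Shannon48} is
\begin{equation}
Y(t)=X(t)+Z(t),
\end{equation}
with input and noise confined to $[-W,W]$ Hz. The Nyquist samples of the noise are independent $\mathcal N(0,N_0W)$ variables. A peak power (PP) constraint requires $|X(t)|\le A$ for all $t$, and we write $\mathrm{PNR}=\frac{A^2}{N_0W}$. A peak-to-average-power-ratio (PAPR) constraint $r$ requires average power at most $P$ together with $X^2(t)\le rP$, and we write $\mathrm{SNR}=\frac{P}{N_0W}$.

Shannon bounded the capacity of the PP-BLGC from below by $W\log_2(1+\gamma\,\mathrm{PNR})$ with $\gamma=\frac{2}{\pi e^3}$. He used Nyquist-rate pulse amplitude modulation (PAM) with independent and identically distributed (i.i.d.) symbols. He also showed that at high PNR the pre-PNR factor $\gamma$ cannot exceed its discrete-time value $\frac{2}{\pi e}$. Shamai \cite{Shamai88} expressed the lower bound in terms of a general pulse and improved it with a spectral-cosine pulse. Wang, Zhou and Zhang \cite{WZZ} extended the bound to the PAPR-BLGC and reached $\gamma=0.04470$ by a numerical search over several parametric pulses. They did the same for the bandlimited optical intensity channel (BLOIC) of \cite{ZZ17}, and left the optimal pulse as an open problem.

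A different line of work drops the PAM structure. Peleg and Shamai \cite{PS24} evaluated numerically the volume of the set of all peak-limited signals and reported a factor of about $0.15$. We do not improve on that figure. Our subject is how much pulse design can deliver. For this question we know of no pulse better than those of \cite{WZZ}, and of no converse specific to PAM.

In this paper, we solve the pulse problem of the PP-BLGC for nonnegative spectra, and bound its value over all real pulses to within 0.77 dB; see Table I. Sec. II-B introduces a parametric pulse and evaluates its worst-case peak exactly. Sec. II-C shows that, among nonnegative spectra, this pulse is optimal for $r\le11.08$ and within 0.09 dB of optimal for every $r$. Sec. II-D proves that no pulse gives $\gamma>\frac1{2\pi e}$, and extends this converse to the actual information rate of filter-bank modulations. Sec. II-E shows that a pulse with nonlinear phase beats all pulses with nonnegative spectrum. Sec. III treats the BLOIC, and Sec. IV lists what remains open.

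The converse has a precedent in number theory. Schinzel \cite{Schinzel78} bounded a real determinant by the product, over its rows, of the larger of the positive and the negative mass of the row. Dobrowolski \cite{Dob12}, answering a question of Schinzel, proved that the Mahler measure of a polynomial with a zero on the unit circle is at most half the sum of the moduli of its coefficients. Our Lemma 4 adapts Schinzel's inequality to Gram matrices of infinite sequences, and (\ref{half}) is the analogue of Dobrowolski's inequality for real summable sequences.

\begin{table}[h]
\centering
\caption{Pre-PNR Factors of Nyquist-Rate i.i.d. PAM in PP-BLGC}
\begin{tabular}{l|c|c}
\hline
\textbf{Pulse} & $\G/\Sp^2$ & $\gamma$\\\hline
Squared sinc \cite{Shannon48} & 0.1353 & 0.03170\\
Spectral cosine \cite{Shamai88} & 0.1542 & 0.03612\\
Optimized ``better than Nyquist'' pulse \cite{WZZ} & 0.1909 & 0.04470\\
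Optimum over nonnegative spectra (Proposition 1) & 0.2095 & 0.04906\\
Upper bound for all pulses (Proposition 3) & 0.2500 & 0.05855\\\hline
\end{tabular}
\end{table}

\section{Pulse Optimization for PAPR-BLGC}
We measure time in Nyquist intervals, so the band is $[-\frac12,\frac12]$. We write $\av{\cdot}$ for the integral over this band, and $c=\cos\pi f$. Logarithms without a subscript are natural. For a nonzero real finite-energy function $g$ with spectrum $\hat g$ supported in the band, let
\begin{equation}
F(t)\triangleq\sum_{n\in\mathbb Z}|g(n+t)|,\qquad
\Sp\triangleq\sup_tF(t),\qquad
\G\triangleq\exp\av{\log|\hat g|^2},\qquad
E\triangleq\av{|\hat g|^2}.
\end{equation}
We call $g$ a \emph{pulse} if $\Sp<\infty$. The number $\Sp$ is the worst-case peak of $\sum_nX_ng(t-n)$ when $|X_n|\le1$.

\subsection{Preliminaries}
Let $\psi(\rho)$ be the maximum of $\frac{e^{2h(X)}}{2\pi e}$ subject to $X^2\le\rho$ and $\mathbf E[X^2]\le1$. The function $\psi$ is non-decreasing, and rescaling $X$ shows that $\psi(\rho)/\rho$ is non-increasing. Moreover $\psi(\rho)\le\frac{2\rho}{\pi e}$, with equality for $\rho\le3$. The bound to be optimized is the following.

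\emph{Lemma 1} (\cite[Proposition 1]{WZZ}; the PP case is from \cite{Shamai88}): For every pulse $g$, the capacities of the PAPR-BLGC and the PP-BLGC are at least $W\log_2(1+\eta_g(r)\mathrm{SNR})$ and $W\log_2(1+\gamma_g\mathrm{PNR})$ bits/second, respectively, where
\begin{equation}\label{eta}
\eta_g(r)=\frac{\G}{E}\,\psi\!\left(\frac{rE}{\Sp^2}\right),\qquad
\gamma_g=\frac{2}{\pi e}\frac{\G}{\Sp^2}.
\end{equation}

Both factors are invariant under scaling of $g$. The next lemma collects the restrictions that a finite peak places on the spectrum.

\emph{Lemma 2}: Every pulse satisfies
\begin{equation}\label{zero}
\sum_n(-1)^ng(n+t)=0\quad\text{for all }t.
\end{equation}
If in addition $\hat g\ge0$, then
\begin{equation}\label{two}
\av{\hat g}\le\Sp/2,\qquad\av{\hat g/c}\le\Sp.
\end{equation}

\emph{Proof}: Since $\int|g|=\int_0^1F\le\Sp$, the spectrum is continuous on $\mathbb R$, and so it vanishes at $\pm\frac12$. The samples $g(n+t)$ are absolutely summable, and they are the Fourier coefficients of $\hat g(f)e^{2\pi ift}$ on the band. Evaluating the Fourier series at $f=\frac12$ gives (\ref{zero}). Hence $\av{\hat g}=g(0)\le F(0)/2$. For $0<\rho<1$,
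\[
\Sp\ge\sum_{n\ge0}(-\rho)^n\left[g(n+\tfrac12)+g(-n-\tfrac12)\right]
=\av{\hat g\cdot\frac{2(1+\rho)c}{(1-\rho)^2+4\rho c^2}}.
\]
The last kernel is nonnegative and tends to $1/c$ as $\rho\to1$, so Fatou's lemma completes the proof.\done

\subsection{A Parametric Pulse and Its Peak}
Maximizing $\av{\log\hat g}$ under the two linear constraints (\ref{two}) leads to the pulses
\begin{equation}\label{ga}
\hat g_a(f)=\frac{\cos\pi f}{a+\cos\pi f},\qquad|f|\le\tfrac12,\quad0<a<1.
\end{equation}
Define
\begin{equation}
K(a)\triangleq\int_0^{\pi/2}\frac{\mathrm dx}{a+\cos x}=\frac{\operatorname{arccosh}(1/a)}{\sqrt{1-a^2}}.
\end{equation}
Differentiating $\log\G$ in $a$, and expanding $\hat g_a^2=(1-\frac a{a+c})^2$, we obtain
\begin{equation}\label{GE}
\G(g_a)=\exp\left(-\frac4\pi\int_0^aK(u)\dd u\right),\qquad
E(g_a)=1-\frac4\pi aK(a)-\frac2\pi a^2K'(a).
\end{equation}
Let $a_*\approx0.30144$ be the solution of
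\begin{equation}\label{astar}
(1+2a)K(a)=\pi,
\end{equation}
and write $g_*=g_{a_*}$. Equation (\ref{astar}) says that $\av{\frac{1-2c}{a+c}}=0$. This average changes sign between $a=0.301$ and $a=0.302$. The solution is unique because $(a+\frac12)\frac{1-2c}{a+c}$ is strictly decreasing in $a$ whenever $c\ne\frac12$. The same monotonicity gives
\begin{equation}\label{balance}
2\av{\hat g_a}\le\av{\hat g_a/c}=\tfrac2\pi K(a)\quad\text{for }a\le a_*,\ \text{with equality at }a_*.
\end{equation}

The constraints (\ref{two}) use only the sampling phases $t=0$ and $t=\frac12$. Our main task is to show that no other phase produces a higher peak for $g_a$.

\emph{Lemma 3}: Let $0<a\le a_*$. Then $\Sp(g_a)=\frac2\pi K(a)$. Moreover, there is $\kappa=\kappa(a)>0$ such that, for all $t\in\mathbb R$ and $k\in\mathbb Z$,
\begin{equation}\label{strict}
F(t)\le\Sp(g_a)-\kappa\,\mathrm{dist}(t,\tfrac12\mathbb Z)^2,\qquad
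|g_a(k/2)|\ge\kappa(1+|k|)^{-3}.
\end{equation}

\emph{Proof}:

1) \emph{Integral representation.} Let
\[
H(t)=\frac1\pi\int_{-\pi/2}^{\pi/2}\frac{e^{2ixt}}{a+\cos x}\dd x.
\]
Then $H$ is even, $H(0)=\frac2\pi K(a)$, and $2g_a(t)=H(t-\frac12)+H(t+\frac12)$. Since $\mathrm{Re}\cos x\ge0$ when $|\mathrm{Re}\,x|\le\frac\pi2$, for $t>0$ we may move the path of integration to the half-lines $x=\pm\frac\pi2+iy$, $y\ge0$. The same applies to the Fourier integral of $g_a$. With $\xi=\sinh y$, this gives
\begin{align}
H(t)&=\frac2\pi\int_0^\infty\frac{a\sin\pi t+\xi\cos\pi t}{a^2+\xi^2}\,e^{-2yt}\dd y,\label{LH}\\
g_a(t)&=\frac2\pi\int_0^\infty\frac{\xi\,(\xi\sin\pi t-a\cos\pi t)}{a^2+\xi^2}\,e^{-2yt}\dd y.\label{Lg}
\end{align}
In (\ref{Lg}), the coefficients of $\sin\pi t$ and $\cos\pi t$ never vanish, and their exact orders as $t\to\infty$ are $t^{-3}$ and $t^{-2}$. Hence $F$ is continuous and $g_a$ is a pulse. Together with $g_a(0)>0$, this also proves the second inequality in (\ref{strict}).

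2) \emph{Signs of the samples.} Since $F$ is even, continuous and 1-periodic, it suffices to consider $0<t<\frac12$. Put $b_n=(-1)^ng_a(n+t)$. Applying (\ref{Lg}) at $|n|-t$ shows that $b_n<0$ for $n<0$.

For $n\ge0$, the integrand for $b_n$ is the integrand of (\ref{Lg}) multiplied by $e^{-2ny}$. It changes sign once, from negative to positive, at a point $y_0$ that does not depend on $n$. Therefore $e^{2ny_0}b_n$ decreases in $n$ and tends to $-\infty$.

By (\ref{zero}) we have $\sum_nb_n=0$. So the positive terms are exactly $b_0,\dots,b_{m-1}$ for some $m\ge1$, and $F(t)=2\sum_{n=0}^{m-1}b_n$. This sum telescopes:
\begin{equation}\label{Fm}
F(t)=H(s)+(-1)^{m-1}H(m-s),\qquad s=\tfrac12-t.
\end{equation}
If $m=1$, then by (\ref{balance}),
\[
F(t)=2g_a(t)=2\av{\hat g_a}-4\av{\hat g_a\sin^2\pi ft}\le H(0)-\kappa t^2.
\]

3) \emph{The case $m\ge2$.} Put $\tau=m-s\ge\frac32$ and $\theta=\pi s\in(0,\frac\pi2)$, and define
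\[
U=\int_0^\infty\frac{a\,e^{-2y\tau}}{a^2+\xi^2}\dd y,\qquad
V=\int_0^\infty\frac{\xi\,e^{-2y\tau}}{a^2+\xi^2}\dd y,\qquad
B=\int_0^{\pi/2}\frac{(2x/\pi)^2}{a+\cos x}\dd x.
\]
By (\ref{LH}), the second term of (\ref{Fm}) equals $\frac2\pi(U\sin\theta-V\cos\theta)$. By concavity, $\sin xs\ge\frac{2x}\pi\sin\frac\theta2$ for $0\le x\le\frac\pi2$, so
\[
H(0)-H(s)=\frac2\pi\int_0^{\pi/2}\frac{2\sin^2xs}{a+\cos x}\dd x\ge\frac2\pi B(1-\cos\theta).
\]
In steps 4 and 5 we prove that
\begin{equation}\label{claims}
V\ge\tfrac23U^2,\qquad B\ge\tfrac34+\tfrac13U^2+0.002.
\end{equation}
We also have the identity
\[
\left(\tfrac34+\tfrac13U^2\right)(1-\cos\theta)-U\sin\theta+\tfrac23U^2\cos\theta
=\tfrac32\left(\sin\tfrac\theta2-\tfrac23U\cos\tfrac\theta2\right)^2.
\]
Together these give $F(t)\le H(0)-\frac{0.004}\pi(1-\cos\pi s)\le H(0)-\kappa s^2$. Lemma 2 gives $\Sp(g_a)\ge H(0)$, so only (\ref{claims}) remains to be proved.

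4) \emph{First inequality in (\ref{claims}).} The substitution $\xi=av$ yields
\begin{equation}\label{UV}
U=\int_0^\infty\frac{k(v)}{1+v^2}\dd v,\qquad
V=\int_0^\infty\frac{v\,k(v)}{1+v^2}\dd v,\qquad
k(v)=\frac{e^{-2y\tau}}{\cosh y}.
\end{equation}
Here $k(0)=1$, $k(\infty)=0$, and $-k'(v)=ae^{-2y\tau}(2\tau+\tanh y)/\cosh^2y$ is decreasing. So $k$ is convex, and it is a probability mixture of the functions $(1-v/T)_+$, $T>0$. By Jensen's inequality it suffices to treat $k(v)=(1-v/T)_+$.

Put $\alpha=\arctan T$ and $\beta=-\log\cos\alpha$. For this $k$ we have $\frac{\mathrm d}{\mathrm dT}(TU)=\alpha$, $\frac{\mathrm d}{\mathrm dT}(TV)=\beta$ and $U=\alpha-\beta/T$. Hence
\begin{equation}\label{der}
\frac{\mathrm d}{\mathrm dT}\left[T\left(V-\tfrac23U^2\right)\right]=\beta-\tfrac23\alpha^2+\tfrac23\beta^2\cot^2\alpha.
\end{equation}
Let $z=\alpha^2$. The Taylor series of $-\log\cos\alpha$ and $\alpha^2/\sin^2\alpha$ have nonnegative coefficients, so
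\[
\frac\beta z\ge\frac12+\frac z{12}+\frac{z^2}{45},\qquad
\frac{\beta^2}{z^2}\ge\frac14\left(1+\frac z3\right),\qquad
z\cot^2\alpha\ge1-\frac{2z}3+\frac{z^2}{15}.
\]
Thus (\ref{der}) is at least $z\left(\frac z{36}-\frac{z^2}{270}+\frac{z^3}{270}\right)>0$. Integrating from $T=0$ proves the inequality.

5) \emph{Second inequality in (\ref{claims}).} By (\ref{UV}), $U$ is less than $\frac\pi2$ and decreases in both $\tau$ and $a$. By (\ref{LH}) and polynomial division, its value at $\tau=\frac32$ is
\[
\bar U(a)=-\int_0^{\pi/2}\frac{\cos3x}{a+\cos x}\dd x=\frac\pi2(1-4a^2)+4a-a(3-4a^2)K(a).
\]
The quantity $B$ also decreases in $a$. With $w=1-\cos x$, the series $x^2=2w+\frac13w^2+\frac4{45}w^3+\cdots$ has positive coefficients. Therefore $B\ge\frac4{\pi^2}\left(2K_1+\frac13K_2+\frac4{45}K_3\right)$, where the integrals $K_j=\int_0^{\pi/2}\frac{w^j}{a+\cos x}\dd x$ are given by
\[
K_1=(1+a)K(a)-\tfrac\pi2,\qquad K_2=(1+a)K_1-\tfrac\pi2+1,\qquad K_3=(1+a)K_2-\tfrac{3\pi}4+2.
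\]
Table II evaluates these elementary expressions. Each entry of its fourth column is smaller, by at least $0.002$, than the last entry of the preceding row. By monotonicity, the inequality holds on each of the four intervals between consecutive values of $a$. These intervals cover $(0,a_*]$.\done

\begin{table}[h]
\centering
\caption{Values Used in Step 5}
\begin{tabular}{c|c|c|c|c}
\hline
$a$ & $K(a)\approx$ & $\bar U\le$ & $\frac34+\frac13\bar U^2\le$ & $B\ge$\\\hline
0.302 & 1.95829 & & & 0.908\\
0.275 & 2.04345 & 0.680 & 0.905 & 0.961\\
0.2 & 2.33970 & 0.791 & 0.959 & 1.152\\
0.1 & 3.00830 & 1.018 & 1.096 & 1.630\\
$0^+$ & & $\pi/2$ & 1.573 & \\\hline
\end{tabular}
\end{table}

\subsection{Optimal Pulse With Nonnegative Spectrum}
By (\ref{GE}), (\ref{astar}) and Lemma 3, the parameters of $g_*$ are
\begin{equation}\label{num}
\Sp_*=\frac2{1+2a_*}\approx1.2478,\qquad\G_*\approx0.3261,\qquad E_*\approx0.4212.
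\end{equation}
Put $r_0\triangleq3\Sp_*^2/E_*\approx11.088$, or 10.45 dB.

\emph{Proposition 1}: Every pulse with $\hat g\ge0$ satisfies
\begin{equation}\label{opt}
\gamma_g\le\gamma_{g_*}=\frac{(1+2a_*)^2}{2\pi e}\exp\left(-\frac4\pi\int_0^{a_*}\frac{\operatorname{arccosh}(1/u)}{\sqrt{1-u^2}}\dd u\right)\approx0.04906,
\end{equation}
with equality only for positive multiples of $g_*$. For every $r\le r_0$, these multiples are also the only maximizers of $\eta_g(r)$ among pulses with $\hat g\ge0$.

\emph{Proof}: By Jensen's inequality and (\ref{two}),
\[
\sqrt{\G/\G_*}=\exp\av{\log(\hat g/\hat g_*)}\le\av{\hat g/\hat g_*}=\av{\hat g}+a_*\av{\hat g/c}\le\left(\tfrac12+a_*\right)\Sp=\Sp/\Sp_*.
\]
Equality forces $\hat g/\hat g_*$ to be constant. For the last claim, note that $\eta_g(r)\le r\gamma_g$ always holds, and that $\eta_{g_*}(r)=r\gamma_{g_*}$ when $r\le r_0$.\done

The gain over \cite{WZZ} is $10\log_{10}\frac{0.04906}{0.04470}\approx0.40$ dB. For $r>r_0$ the energy of the pulse also matters, but the family (\ref{ga}) stays very close to optimal.

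\emph{Proposition 2}: For every pulse with $\hat g\ge0$ there is $a\in(0,a_*]$ such that
\begin{equation}
\eta_g(r)\le1.0209\,\eta_{g_a}(r)\quad\text{for all }r>0.
\end{equation}
The factor $1.0209$ is less than 0.09 dB.

\emph{Proof}: Write $\eta_g(r)=r\frac{\G}{\Sp^2}\cdot\frac{\psi(\rho)}\rho$ with $\rho=rE/\Sp^2$. If $\Sp^2/E\le\Sp_*^2/E_*$, then Proposition 1 and the monotonicity of $\psi(\rho)/\rho$ give $\eta_g(r)\le\eta_{g_*}(r)$.

Otherwise, note that $\Sp(g_a)^2/E(g_a)$ is continuous on $(0,a_*]$ and tends to infinity as $a\to0$. So we can choose $a$, and scale $g$, such that $g$ and $g_a$ have the same $\Sp$ and the same $E$. It remains to compare their values of $\G$.

Put $y=\hat g_a$ and $d=\hat g/y$, so that $1-y=ay/c$. Lemmas 2 and 3 and the Cauchy--Schwarz inequality give
\[
\av{d(1-y)}=a\av{\hat g/c}\le a\Sp=\av{1-y},\qquad\av{dy^2}=\av{\hat gy}\le\av{y^2}.
\]
Hence $\av{dv}\le\av v$ for $v=1-y+y^2$, which takes values in $[\frac34,1]$. On this interval $\log v\ge-\ell(1-v)$, where $\ell=4\log\frac43$. By Jensen's inequality,
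\[
\frac12\log\frac{\G(g)}{\G(g_a)}=\av{\log d}\le\log\av v-\av{\log v}\le\log\av v+\ell(1-\av v)\le\ell-1-\log\ell.
\]
Finally, $e^{2(\ell-1-\log\ell)}<1.0209$.\done

For example, at $r=14$ the pulse $g_*$ already gives $\eta_{g_*}(14)\approx0.648$. This reduces the high SNR gap of 2.30 dB reported in \cite{WZZ} to about 1.88 dB.

\subsection{Upper Bound for Arbitrary Pulses}
The constraints (\ref{two}) do not control $|\hat g|$ when the phase is arbitrary. We use (\ref{zero}) instead, through the following variant of Schinzel's inequality \cite{Schinzel78}.

\emph{Lemma 4}: Let $b_1,\dots,b_N$ be real sequences on $\mathbb Z$ with $\sum_nb_i(n)=0$ and $\sum_n|b_i(n)|=2$. Let $\Gamma$ be their Gram matrix, and let $\Delta=\sum_i\sum_{n\notin[1,N]}|b_i(n)|$. Then for every $\lambda>0$,
\begin{equation}\label{det}
\det(\Gamma+\lambda^2I)^{1/2}\le(1+\lambda)^Ne^{\Delta/\lambda}.
\end{equation}

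\emph{Proof}: The positive and negative parts of $b_i$ are probability distributions on $\mathbb Z$. Draw $P_i$ and $Q_i$ from them, with all $2N$ draws independent. Then $b_i=\mathbf E[\mathbf e_{P_i}-\mathbf e_{Q_i}]$, where $\mathbf e_n$ denotes a standard unit vector.

The left side of (\ref{det}) is the norm of the exterior product of the vectors $(b_i,\lambda\mathbf e_i)\in\ell^2(\mathbb Z)\oplus\mathbb R^N$. This product is multilinear, so by independence and the triangle inequality,
\[
\det(\Gamma+\lambda^2I)^{1/2}\le\mathbf E\left[\det(RR^{\mathsf T}+\lambda^2I)^{1/2}\right],
\]
where $R$ has rows $\mathbf e_{P_i}-\mathbf e_{Q_i}$.

The matrix $R$ is the incidence matrix of a directed graph, so all its minors are $0$ or $\pm1$. It has at most $N+D$ nonzero columns, where $D$ is the number of draws outside $[1,N]$. By the Cauchy--Binet formula, each principal minor of $RR^{\mathsf T}$ of order $N-k$ is at most $\binom{N+D}{D+k}\le(1+\lambda)^{N+D}\lambda^{-D-k}$. Therefore
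\[
\det(RR^{\mathsf T}+\lambda^2I)\le\sum_{k=0}^N\binom Nk\lambda^{2k}(1+\lambda)^{N+D}\lambda^{-D-k}=(1+\lambda)^{2N}(1+1/\lambda)^D.
\]
Finally, $D$ is a sum of independent indicators and has mean $\Delta$. So $\mathbf E[(1+1/\lambda)^{D/2}]\le\mathbf E[(1+1/\lambda)^D]\le e^{\Delta/\lambda}$.\done

\emph{Proposition 3}: Every pulse satisfies
\begin{equation}\label{half}
\sqrt\G\le\tfrac12F(t)\quad\text{for all }t.
\end{equation}
Consequently $\gamma_g\le\frac1{2\pi e}\approx0.05855$, and $\eta_g(r)\le\psi(r/4)$ for all $r>0$.

\emph{Proof}: By (\ref{zero}), Lemma 4 applies to $b_i(n)=2(-1)^ng(n-i+t)/F(t)$. By dominated convergence,
\[
\Delta=\frac2{F(t)}\sum_k\min(|k|,N)\,|g(k+t)|=o(N).
\]
The matrix $\Gamma+\lambda^2I$ is Toeplitz, with the continuous positive symbol $4|\hat g|^2/F(t)^2+\lambda^2$. By Szeg\H{o}'s theorem \cite{GS}, $\det(\Gamma+\lambda^2I)^{1/N}$ tends to the geometric mean of this symbol, which is at least $4\G/F(t)^2$. So $4\G/F(t)^2\le(1+\lambda)^2$, and letting $\lambda\to0$ gives (\ref{half}). The bound on $\gamma_g$ follows from (\ref{eta}).

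Now normalize $E=1$, so that $\G\le1$ by Jensen's inequality. If $\Sp\ge2$, then $\G\psi(r/\Sp^2)\le\psi(r/4)$. If $\Sp<2$, then $\G\psi(r/\Sp^2)\le\frac{\Sp^2}4\psi(r/\Sp^2)\le\psi(r/4)$.\done

Thus no pulse improves the PP-BLGC bound of \cite{WZZ} by more than 1.18 dB. In the PP-BLGC, and for $r\le r_0$, no pulse improves on $g_*$ by more than 0.77 dB. By (\ref{num}) we have $\Sp_*^2/E_*<4$ and $\G_*/E_*>0.774$, so
\begin{equation}
0.774\,\psi(r/4)\le\eta_{g_*}(r)\le\sup_g\eta_g(r)\le\psi(r/4)\quad\text{for all }r>0.
\end{equation}
The single pulse $g_*$ is therefore within 1.12 dB of the optimum over all pulses at every PAPR.

\emph{Remark}: The constant in (\ref{half}) is sharp. The spectrum $\hat g=\sqrt{2\cos\pi f}$ defines a pulse, decaying as $|t|^{-3/2}$, with $\G=1$. Since $\hat g(f)e^{\pm i\pi f/2}=(1+e^{\pm2\pi if})^{1/2}$, we have $F(\pm\frac14)=\sum_{k\ge0}\big|\binom{1/2}k\big|=2$. So if the peak were limited only at twice the Nyquist rate, on the grid $\frac14+\frac12\mathbb Z$, the optimum of $\gamma_g$ over all pulses would be exactly $\frac1{2\pi e}$.

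\medskip
Proposition 3 limits the lower bound of Lemma 1. The same high PNR limit holds for the information rate itself, even with dependent symbols and several pulses. Consider a Nyquist-rate filter bank with $J$ pulses $p_1,\dots,p_J$,
\begin{equation}\label{bank}
X(t)=\sum_{j=1}^J\sum_{n=1}^LX_{j,n}\,p_j(t-nJ),\qquad|X_{j,n}|\le A_j.
\end{equation}
Call it \emph{admissible} if $|X(t)|\le A$ for all $t$, all $L$, and all symbols in these ranges. Let $\mathbf X$ be the vector of the $N=JL$ symbols. The maximum information rate of the filter bank is $\mathcal R\triangleq2W\limsup_{L\to\infty}\frac1N\sup I(\mathbf X;Y)$, where $Y$ is the whole output waveform and the supremum is over all joint distributions of the symbols.

\emph{Proposition 4}: Every admissible filter bank satisfies, at every PNR,
\begin{equation}\label{rate}
\mathcal R\le4W\log_2\left(1+\left(\frac{\mathrm{PNR}}{2\pi e}\right)^{1/4}\right)\ \text{bits/second}.
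\end{equation}

\emph{Proof}: Rescale the pulses and the symbols so that $\sum_k|p_j(k)|=2$. Admissibility gives $\sum_j\sum_{n\in\mathbb Z}A_j|p_j(t-nJ)|\le A$. Summing over $t=1,\dots,J$ yields
\begin{equation}\label{amp}
\frac1J\sum_j2A_j\le A.
\end{equation}
Lemma 4 applies to the $N$ sequences $k\mapsto(-1)^kp_j(k-nJ)$, again with $\Delta=o(N)$. Their Gram matrix $\Gamma$ is also the Gram matrix of the sampled pulses.

Let $\sigma^2=N_0W$. Give the receiver the extra observation $\lambda\mathbf X+\mathbf Z'$, with independent noise $\mathbf Z'\sim\mathcal N(0,\sigma^2I)$. A sufficient statistic is then $\mathbf X+\tilde{\mathbf Z}$, where $\tilde{\mathbf Z}$ is Gaussian with covariance $\sigma^2(\Gamma+\lambda^2I)^{-1}$. Each component of $\tilde{\mathbf Z}$ has variance at most $\sigma^2/\lambda^2$.

McKellips' bound \cite{McK} states that $h(X+Z)\le\log(2A'+\sqrt{2\pi e}\,\sigma')$ whenever $|X|\le A'$ and $Z\sim\mathcal N(0,\sigma'^2)$ is independent of $X$. We apply it to each component, and use (\ref{amp}) and the concavity of the logarithm. With $q=(\mathrm{PNR}/2\pi e)^{1/4}$, this gives
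\begin{align*}
\frac1NI(\mathbf X;Y)&\le\log\left(A+\frac{\sqrt{2\pi e}\,\sigma}\lambda\right)-\log\left(\sqrt{2\pi e}\,\sigma\right)+\frac1{2N}\log\det(\Gamma+\lambda^2I)\\
&\le\log\left(q^2+\frac1\lambda\right)+\log(1+\lambda)+o(1).
\end{align*}
The choice $\lambda=1/q$ gives $2\log(1+q)$ nats per symbol, which is (\ref{rate}).\done

At high PNR, the right side of (\ref{rate}) is $W\log_2\frac{\mathrm{PNR}}{2\pi e}+o(1)$. This is one bit per Nyquist sample below the discrete-time value $W\log_2\frac{2\,\mathrm{PNR}}{\pi e}$, and about 4 dB below the numerical figure of \cite{PS24}. A Nyquist-rate filter bank can pass this limit only if its code excludes the symbol sequences with high peaks.

\subsection{Gain From a Nonlinear Phase}
All pulses used in the bounds of \cite{Shannon48,Shamai88,WZZ} have nonnegative spectra. This restriction does cause a loss.

\emph{Proposition 5}: There is a pulse $g$ with $\gamma_g>\gamma_{g_*}$.

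\emph{Proof}: Let $\varphi$ be real, odd, smooth and compactly supported in $(-\frac12,\frac12)$. Define $u$ by $\hat u=i\varphi\hat g_*$, so that $u$ is a real odd Schwartz function. For $t_0\in\{0,\frac12\}$, the function
\[
\Lambda_{t_0}(s)=\sum_n\operatorname{sgn}\big(g_*(n+t_0)\big)\,u(n+t_0+s)
\]
is smooth, and it is odd because $g_*$ is even. The two conditions $\Lambda_0'(0)=\Lambda_{1/2}'(0)=0$ are linear in $\varphi$, so some $\varphi\ne0$ satisfies both. For this choice $\Lambda_{t_0}(s)=O(|s|^3)$.

Let $g=g_*+\epsilon u$ with small $\epsilon>0$. Then
\[
\log\G(g)=\log\G_*+\epsilon^2\av{\varphi^2}+O(\epsilon^4),
\]
so it suffices to show that $\Sp(g)\le\Sp_*+O(\epsilon^{5/2})$. Denote by $F_g$ and $F_*$ the functions $F$ of the two pulses. By periodicity we may write $t=t_0+s$ with $|s|\le\frac14$. By (\ref{strict}), $F_g(t)\le\Sp_*-\kappa s^2+\epsilon\Sp(u)$. So we need only consider $s^2\le\epsilon\Sp(u)/\kappa$.

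For such $s$, both $g(n+t)$ and $g_*(n+t)$ differ from $g_*(n+t_0)$ by $O(\epsilon^{1/2})$, uniformly in $n$. If $|n|\le\epsilon^{-1/7}$, then by (\ref{strict}) $|g_*(n+t_0)|$ is at least a constant times $\epsilon^{3/7}$. Hence these three numbers have the same sign once $\epsilon$ is small. The remaining $n$ contribute $O(\epsilon^3)$ to $\sum_n|u(n+t)|$, since $u$ decays rapidly. Therefore
\[
F_g(t)\le F_*(t)+\epsilon\Lambda_{t_0}(s)+O(\epsilon^4)\le\Sp_*+O(\epsilon^{5/2}),
\]
as required.\done

\section{Pulse Optimization for PAPR-BLOIC}
In the BLOIC the input is an optical intensity. The PAPR constraint $r$ requires its mean to be at most $\mathcal E$ and its values to lie in $[0,r\mathcal E]$. By \cite[Theorem 3]{ZZ17}, every pulse with $\hat g(0)=1$ gives the capacity lower bound $W\log_2\big(1+\eta^{\rm o}_g(r)\frac{\mathcal E^2}{N_0W}\big)$, where
\begin{equation}\label{oic}
\eta_g^{\rm o}(r)=\frac{\G}{\Sp^2}\cdot\frac{r^2\chi(m)}{2\pi e},\qquad
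m=\begin{cases}\frac12-\Sp\left(\frac12-\frac1r\right),&r>2,\\[2pt]\frac12,&0<r\le2.\end{cases}
\end{equation}
Here $\chi(m)$ is the maximum of $e^{2h(X)}$ over $X\in[0,1]$ with $\mathbf E[X]\le m$, and we set $\chi(m)=0$ for $m\le0$.

\emph{Proposition 6}: For $r\le2$, the unique maximizer of (\ref{oic}) among pulses with $\hat g\ge0$ and $\hat g(0)=1$ is $(1+a_*)g_*$. For every pulse with $\hat g(0)=1$ and every $r>0$,
\begin{equation}
\eta_g^{\rm o}(r)\le\frac14\cdot\frac{r^2\chi(1/r)}{2\pi e}\le\frac e{8\pi}\approx0.1082.
\end{equation}

\emph{Proof}: The first claim follows from Proposition 1. For the second, $\Sp\ge\int|g|\ge1$ implies $m\le1/r$, and Proposition 3 gives $\G/\Sp^2\le\frac14$. Comparison with the exponential distribution gives $\chi(1/r)\le e^2/r^2$.\done

With only an average power constraint, the best factor found in \cite{WZZ} is $0.06606$. By Proposition 6, a change of pulse can improve it by at most 1.08 dB of optical power.

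\emph{Remark}: Some improvement is possible. Let $\hat g$ be the autocorrelation of the function $1+16f^2$ on $[-\frac14,\frac14]$, normalized so that $\hat g(0)=1$. Explicitly,
\[
\hat g(f)=\tfrac17(1-x)(7-8x+12x^2+2x^3+2x^4),\qquad x=2|f|\le1.
\]
Then $g(t)\ge0$, so $\Sp=1$. Numerical integration gives $\av{\log\hat g}\approx-0.9230$. As $r\to\infty$, (\ref{oic}) tends to $\frac{e\G}{2\pi}\approx0.0683$. In particular, the conjectured optimum $\frac1{2\pi e}$ of \cite{ZZ17}, disproved in \cite{WZZ}, is exceeded even by a pulse that is nonnegative in time.

\section{Conclusion}
Among pulses with nonnegative spectrum, the optimal pulse for Nyquist-rate i.i.d. PAM in the PP-BLGC is (\ref{ga}) with $a=a_*$. The same pulse is optimal in the PAPR-BLGC for $r\le r_0$ and in the PAPR-BLOIC for $r\le2$. For larger $r$ in the BLGC, we have located the optimum of this class only to within 0.09 dB. For unrestricted real pulses we have shown that
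\[
0.04905<\gamma_{g_*}<\sup_g\gamma_g\le\frac1{2\pi e}<0.05856.
\]
We have not determined this supremum, and Proposition 5 does not quantify the gain from a nonlinear phase. The optimal BLOIC pulse for $r>2$ also remains open, and our converse does not cover signaling faster than the Nyquist rate.

\begin{thebibliography}{9}
\bibitem{Shannon48} C. E. Shannon, ``A mathematical theory of communication,'' \emph{Bell Syst. Tech. J.}, vol. 27, pp. 379--423 and 623--656, 1948.
\bibitem{Shamai88} S. Shamai (Shitz), ``On the capacity of a Gaussian channel with peak power and bandlimited input signals,'' \emph{Archiv f\"ur Elektronik und \"Ubertragungstechnik}, vol. 42, no. 6, pp. 340--346, 1988.
\bibitem{WZZ} Y. Wang, J. Zhou, and W. Zhang, ``Capacity bounds for bandlimited Gaussian channels with peak-to-average-power-ratio constraint,'' arXiv:1805.11898, 2018.
\bibitem{ZZ17} J. Zhou and W. Zhang, ``On the capacity of bandlimited optical intensity channels with Gaussian noise,'' \emph{IEEE Trans. Commun.}, vol. 65, no. 6, 2017; arXiv:1702.03510.
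\bibitem{PS24} M. Peleg and S. Shamai, ``On the capacity of the peak limited and band limited channel,'' arXiv:2410.04912, 2024.
\bibitem{Schinzel78} A. Schinzel, ``An inequality for determinants with real entries,'' \emph{Colloq. Math.}, vol. 38, pp. 319--321, 1978.
\bibitem{Dob12} E. Dobrowolski, ``On a question of Schinzel about the length and Mahler's measure of polynomials that have a zero on the unit circle,'' \emph{Acta Arith.}, vol. 155, pp. 453--463, 2012.
\bibitem{GS} U. Grenander and G. Szeg\H{o}, \emph{Toeplitz Forms and Their Applications}. Berkeley, CA: Univ. of California Press, 1958.
\bibitem{McK} A. L. McKellips, ``Simple tight bounds on capacity for the peak-limited discrete-time channel,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2004, p. 348.
\end{thebibliography}

\end{document}
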